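# An Exact Threshold for the Scalability of Linear Distributed Unknown Input Observers on Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear time-invariant plant observed by nodes that know only part of the input and exchange state estimates. The network contains $k$ copies of each of $N$ node types, all satisfying the usual local rank condition. Its undirected graph switches arbitrarily, but it is always connected and divisible into connected teams with one node of each type. Performance is measured by the sensitivity of the estimation error to a disturbance on each node's consensus term. We prove that the optimal sensitivity of linear observers stays bounded as $k$ grows if and only if the linear matrix inequality (LMI) of Yang, Barboni, Rezaee and Parisini is feasible. If the LMI is infeasible with a margin and the types share no undetectable mode, the optimal sensitivity has exact order $k^2$. The lower bounds cover linear observers of any order whose gains depend on the node, on $k$, on time and on the current graph, but not on past graphs. The quadratic regime cannot occur when all inputs are known. An example also shows that extensive joint detectability is not necessary for estimation.

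## 1. Introduction

In distributed state estimation, each node of a sensor network reconstructs the state of a plant from its own measurements and its neighbours' estimates. When every node knows the input, the solvability of this problem is well understood [2,3]. Yang, Barboni, Rezaee and Parisini [1] treated nodes that know only some inputs. Their distributed unknown input observer (DUIO) couples local observers of the type in [4] through a consensus term. Its matrices come from one LMI, which asks that a sum of local Lyapunov derivatives be negative definite. Its coupling gain is inversely proportional to the algebraic connectivity of the graph.

Further designs appear in [5] and, in discrete time, in [6]. The geometric design in [7] removes the local rank condition for bounded inputs, assuming that the subspaces lost at the individual nodes intersect trivially. A nontrivial intersection is allowed in [8], where the inputs are generated by prescribed feedback laws.

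These works do not determine what any observer must pay as the network grows. On a long thin network the gain formula of [1] grows quadratically, even if each node always has nearby partners that complete its information. It is natural to ask whether this growth is necessary, and whether the LMI is merely a product of the chosen Lyapunov function.

We answer both questions for networks with $k$ copies of $N$ node types, under the local rank condition and arbitrary switching among connected graphs made of complete teams. The contributions are as follows.

- The LMI of [1] is necessary and sufficient for linear estimate-exchanging observers to have bounded sensitivity as $k\to\infty$. A shifted version gives the supremum of the decay rates they can guarantee uniformly in $k$.
- If the LMI is infeasible with a margin, every such observer has sensitivity at least $ck^2$ for large $k$. The observer of [1], suitably tuned, attains this order whenever any observer in the class exists.
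- The LMI can be feasible without extensive joint detectability. This contradicts the necessity statement of [1, Theorem 3]. (Numbering follows the arXiv version.)

Scaling limits for consensus and formations of identical agents are given in [9,10]. The limit found here has a different cause: nodes that know different inputs have different zero dynamics. That a shared unstable mode obstructs diffusive stabilization is known [11], but our bounds apply when no mode is shared. Closest in spirit are the results showing that LMI tests become exact against sufficiently rich operator uncertainty [12,13]. Here the only uncertainty in the graph is that nodes of the same type trade places in a grid, and the observer may be redesigned for every $k$.

Section 2 fixes notation and Section 3 states the problem. Section 4 proves the upper and lower bounds. Section 5 gives examples and Section 6 concludes.

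## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean and spectral norms, $\operatorname{He}(M)=M+M^\top$, $M^\dagger$ for the pseudoinverse, $\mathbf 1$ for an all-ones vector, and $\operatorname{conv}$ for the convex hull. The closed right half-plane is $\mathbb C^+$. The undetectable subspace $\mathscr{U\!D}(C,A)$ is the largest $A$-invariant subspace of $\operatorname{Ker}C$ on which $A$ has its spectrum in $\mathbb C^+$.

We use two convexity facts. Every doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff's theorem). Every square matrix of norm at most one is a convex combination of orthogonal matrices, by the singular value decomposition.

### 2.2 Graph Theory

Graphs are undirected and unweighted, with adjacency matrix $[a_{jl}]$ and Laplacian $\mathcal L$. Adding edges increases $\mathcal L$ in the semidefinite order. A connected graph on $M\ge2$ nodes satisfies [14]

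$$\lambda_2(\mathcal L)\ge 4\sin^2\frac{\pi}{2M}\ge \frac4{M^2}. \tag{1}$$

The $N\times k$ grid is the Cartesian product of paths on $N$ and $k$ nodes. Its degrees are at most four, so it and its subgraphs have $|\mathcal L|\le8$.

## 3. Problem Statement

The plant is

$$\dot x=Ax+Bu+Dw,\qquad x\in\mathbb R^n .$$

There are $N\ge2$ node types. A node of type $i$ measures $y_i=C_ix$ and knows a subvector $u_i$ of $u$. We write $Bu+Dw=B_iu_i+\bar B_i\acute w_i$, where $\acute w_i$ collects $w$ and the other entries of $u$. The following condition of [1] is assumed throughout.

**Assumption 1.** For every $i$, both $\bar B_i$ and $C_i\bar B_i$ have full column rank. ◁

Set

$$U_i=\bar B_i(C_i\bar B_i)^\dagger,\qquad A_i=(I-U_iC_i)A,$$

with $U_i=0$ if type $i$ has no unknown input. The network has $kN$ nodes $j=(i,m)$, $1\le m\le k$. When $i$ and $j$ occur together, $i$ is the type of node $j$.

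**Definition 1.** A *team* is a set of $N$ nodes, one of each type, that induces a connected subgraph. A graph is *admissible* if it is connected and its nodes can be partitioned into teams. ◁

The graph $\mathcal G(t)$ switches among admissible graphs, finitely often in bounded time. Node $j$ holds an estimate $\hat x_j$ and receives

$$\zeta_j=\sum_l a_{jl}(t)(\hat x_l-\hat x_j)+d_j ,$$

where the piecewise continuous disturbance $d_j$ represents transmission errors. Symbols without a node index denote stacked vectors.

**Definition 2.** A *linear observer* consists of finite-dimensional local systems

$$\begin{aligned}
\dot z_j&=F_jz_j+E_j\operatorname{col}(u_i,y_i)+v_j,\\
\hat x_j&=J_jz_j+J_j'y_i,\qquad \rho_j=R_jz_j+R_j'y_i,
\end{aligned}\tag{2}$$

and a correction law

$$v=\mathcal K(t,\mathcal G(t))\operatorname{col}(\rho,\zeta), \tag{3}$$

where the matrix $\mathcal K(\cdot,\mathcal G)$ is piecewise continuous for each $\mathcal G$. The local systems must be *consistent*: there are matrices $T_j$ such that, along every plant trajectory, $z_j=T_jx$ solves (2) with $v_j=0$ and gives $\hat x_j=x$ and $\rho_j=0$. Node $j$ starts from a guess $x_j^0$, with $z_j(0)=T_jx_j^0$. ◁

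**Remark 1.** Consistency is Luenberger's invariance condition, and $\rho_j$ is a residual such as $y_i-C_i\hat x_j$. Dynamic corrections are included by appending states whose rows in $T_j$ vanish and listing them in $\rho_j$. No sparsity is imposed on $\mathcal K$, so arbitrary extra messages computed linearly from $\rho$ and $\zeta$ are allowed. The definition excludes sending raw inputs or measurements, and it excludes gains that depend on past graphs. ◁

Let $e_j=x-\hat x_j$.

**Definition 3.** Let $\gamma\ge0$, and let $\beta:[0,\infty)\to[0,\infty)$ tend to zero. An observer *attains* $(\beta,\gamma)$ if

$$|e(t)|\le\beta(t)\,|\mathbf 1\otimes x(0)-x^0|+\gamma\sup_{\tau\le t}|d(\tau)| \tag{4}$$

for all times, plant trajectories, guesses, disturbances and switchings. The *optimal sensitivity* $\gamma^*(k)$ is the infimum of $\gamma$ over all linear observers and all such $\beta$, with $\inf\emptyset=\infty$. ◁

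After division by $\sqrt{kN}$, (4) compares root-mean-square values per node. The problem is to determine the growth of $\gamma^*(k)$ for a fixed plant and fixed types.

## 4. Limits of Distributed Unknown Input Observer Design

### 4.1 Fundamental Results and Upper Bounds

The observer of [1] is

$$\dot z_j=N_iz_j+M_iB_iu_i+L_iy_i+\chi P_i^{-1}\zeta_j,\qquad \hat x_j=z_j+H_iy_i, \tag{5}$$

where

$$\begin{gathered}
V_i=I-C_iU_i,\quad H_i=U_i+Y_iV_i,\quad M_i=I-H_iC_i,\\
N_i=M_iA-K_iC_i,\quad L_i=K_i+N_iH_i .
\end{gathered}$$

Its parameters are $P_i\succ0$, $Y_i$, $K_i$ and $\chi>0$. Since $M_i\bar B_i=0$ and $N_iM_i+L_iC_i=M_iA$, it satisfies Definition 2 with $T_j=M_i$. Let $\mathbf N$ and $\mathbf P$ be block diagonal with blocks $N_i$ and $P_i$ at node $j$. Then

$$\dot e=\mathbf Ne-\chi\mathbf P^{-1}\big((\mathcal L(t)\otimes I)e+d\big),\qquad e_j(0)=M_i(x(0)-x_j^0). \tag{6}$$

With $\bar Y_i=P_iY_i$ and $\bar K_i=P_iK_i$, put

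$$\Lambda_i=\operatorname{He}(P_iN_i)=\operatorname{He}(P_iA_i-\bar Y_iV_iC_iA-\bar K_iC_i),$$

and consider, for real $\alpha$, the LMI

$$\sum_{i=1}^N(\Lambda_i+2\alpha P_i)\prec0,\qquad P_i\succ0 . \tag{7}$$

The feasible values of $\alpha$ form an open interval $(-\infty,\alpha^*)$, where $-\infty<\alpha^*\le\infty$. The LMI of [1] is the case $\alpha=0$, so it is feasible exactly when $\alpha^*>0$. We call it *infeasible with a margin* when $\alpha^*<0$.

**Definition 4.** An *obstruction at level* $\alpha$ is a matrix $W\in\mathbb R^{n\times r}$ of rank $r\ge1$, together with matrices $S_i$, such that for all $i$

$$C_iW=0,\qquad A_iW=WS_i,\qquad \operatorname{He}(S_i)+2\alpha I\succeq0 .$$

A *common mode* is a pair $\lambda\in\mathbb C^+$, $g\in\mathbb C^n\setminus\{0\}$ with $C_ig=0$ and $A_ig=\lambda g$ for all $i$. ◁

The first lemma adapts the classical duality for simultaneous Lyapunov inequalities [15].

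**Lemma 1.** The LMI (7) is infeasible if and only if there is an obstruction at level $\alpha$. □

**Proof.** The left-hand sides of (7) form a convex cone. If this cone contains no negative definite matrix, separation gives a nonzero $X\succeq0$ with

$$\operatorname{tr}\Big(X\sum_i(\Lambda_i+2\alpha P_i)\Big)\ge0 \tag{8}$$

for all $P_i\succ0$, $\bar Y_i$ and $\bar K_i$. Varying $\bar K_i$ gives $C_iX=0$. Varying $P_i$ gives $X_i:=A_iX+XA_i^\top+2\alpha X\succeq0$.

If $Xg=0$, then $g^\top X_ig=0$, so $0=X_ig=XA_i^\top g$. Thus $\operatorname{Ker}X$ is $A_i^\top$-invariant and $\operatorname{Im}X$ is $A_i$-invariant. Factor $X=WW^\top$ with $W$ of full column rank. Then $A_iW=WS_i$ for some $S_i$, and $X_i=W(\operatorname{He}(S_i)+2\alpha I)W^\top$. This is an obstruction.

Conversely, an obstruction satisfies $V_iC_iAW=C_iA_iW=0$. For $X=WW^\top$, the trace in (8) therefore equals

$$\sum_i\operatorname{tr}\big(W^\top P_iW(\operatorname{He}(S_i)+2\alpha I)\big)\ge0,$$

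which excludes (7). ■

An obstruction at level zero has $\operatorname{Im}W\subseteq\mathscr{U\!D}(C_i,A_i)$ for every $i$. A common mode gives an obstruction with $S_1=\dots=S_N$ and $\operatorname{He}(S_i)=2\operatorname{Re}\lambda\,I$. For real $\lambda$, take $g$ real and $W=g$; otherwise take the real and imaginary parts of $g$ as the columns of $W$. Hence

$$\bigcap_i\mathscr{U\!D}(C_i,A_i)=0\ \Longrightarrow\ \alpha^*>0\ \Longrightarrow\ \text{no common mode}. \tag{9}$$

The first condition is the *extensive joint detectability* of [1]. If all inputs are known, then $A_i=A$ and the three conditions coincide. Section 5 shows that both implications are strict in general.

Given an obstruction, a *pattern* is a vector $\xi$ with one block $\xi_j\in\mathbb R^r$ per node. Put $\mathbf W=I_{kN}\otimes W$, and let $\mathbf S$ and $\mathbf T$ be block diagonal with blocks $S_i$ and $T_j$. The plant is *at rest* if $x$, $u$ and $w$ vanish.

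**Lemma 2.** Let the plant be at rest. Suppose that $\dot\xi=\mathbf S\xi$ and $d=(\mathcal L(t)\otimes W)\xi$ on some interval. Then, for every linear observer, $z=\mathbf T\mathbf W\xi$ is a solution on that interval, with $\hat x=\mathbf W\xi$ and with $\rho$, $\zeta$ and $v$ equal to zero. □

**Proof.** The curve $\tilde x=W\xi_j$ satisfies $\dot{\tilde x}=A_i\tilde x$. It is therefore a plant trajectory with $u_i=0$, $y_i=0$ and $\acute w_i=-(C_i\bar B_i)^\dagger C_iA\tilde x$. These values of $u_i$ and $y_i$ are those of the plant at rest.

By consistency, $z_j=T_jW\xi_j$ solves (2) with $v_j=0$, and it gives $\hat x_j=W\xi_j$ and $\rho_j=0$. Finally, $\zeta=-(\mathcal L\otimes I)\hat x+d=0$, so (3) does give $v=0$. ■

The first upper bound applies the Lyapunov argument of [1] to one team at a time.

**Theorem 1 (Uniform stability).** Let $0<\alpha<\alpha^*$. There are parameters of (5) and constants $c,\gamma$, all independent of $k$, for which (5) attains $(ce^{-\alpha t},\gamma)$. This remains true if connectivity of the whole graph is dropped from Definition 1. □

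**Proof.** Take a solution of (7), and put

$$\tilde\Lambda_i=\Lambda_i+2\alpha P_i,\quad \Theta=\sum_i\tilde\Lambda_i\prec0,\quad \tilde\Lambda=\operatorname{diag}_i(\tilde\Lambda_i),\quad \tilde\Lambda_P=[\tilde\Lambda_1\ \cdots\ \tilde\Lambda_N].$$

Choose

$$\chi>\frac{N^2}{8}\,\big|\tilde\Lambda-\tilde\Lambda_P^\top\Theta^{-1}\tilde\Lambda_P\big| .$$

Write the stacked error of one team as $\varepsilon=\mathbf 1\otimes\omega+\varepsilon_\perp$, where the blocks of $\varepsilon_\perp$ sum to zero. Maximizing over $\omega$ and using (1) gives

$$\varepsilon^\top\tilde\Lambda\varepsilon\le\varepsilon_\perp^\top\big(\tilde\Lambda-\tilde\Lambda_P^\top\Theta^{-1}\tilde\Lambda_P\big)\varepsilon_\perp\le2\chi\,\varepsilon^\top(\mathcal L_{\rm team}\otimes I)\varepsilon .$$

Sum over the current teams. Edges between teams only increase the right-hand side, so $V=e^\top\mathbf Pe$ satisfies

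$$\dot V\le-2\alpha V+2\chi|e||d|$$

along (6). Integrating the resulting inequality for $\sqrt V$ gives (4), with $\gamma=\chi/(\alpha\min_i\lambda_{\min}(P_i))$. ■

The second upper bound does not need the LMI. It uses the weighted average known as the blended dynamics [16].

**Theorem 2 (Existence).** If there is a common mode, then $\gamma^*(k)=\infty$ for all $k$. Otherwise there are $P_i,Y_i,K_i$ and constants $\chi_0,c,\mu>0$, independent of $k$, such that (5) with $\chi=\chi_0k^2$ attains $(ce^{-\mu t},ck^2)$. □

**Proof.** A common mode gives an obstruction with a single matrix $S$ and $\operatorname{He}(S)\succeq0$. Apply Lemma 2 to $\xi=\mathbf 1\otimes e^{St}\xi_0$, with $\xi_0\ne0$. Then $d=0$, but the error does not tend to zero.

Now suppose that there is no common mode. Take $Y_i=0$, so that $M_i=I-U_iC_i$ is idempotent, and set

$$P_i=M_i^\top M_i+(I-M_i)^\top(I-M_i)\succ0,\qquad Q=\sum_iP_i,\qquad \bar A=Q^{-1}\sum_iP_iA_i .$$

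Then $P_iM_i=M_i^\top M_i$. If $\bar Ag=\lambda g$ and $C_ig=0$ for all $i$, then $M_ig=g$, and

$$0=\sum_iP_i(A_i-\lambda I)g=\sum_iM_i^\top M_i(A-\lambda I)g .$$

Multiplying by $((A-\lambda I)g)^*$ shows that $M_i(A-\lambda I)g=0$, that is, $A_ig=\lambda g$ for all $i$. Hence $(\operatorname{col}_iC_i,\bar A)$ is detectable. We can therefore choose the $K_i$ so that

$$\bar N=Q^{-1}\sum_iP_iN_i=\bar A-\sum_iQ^{-1}P_iK_iC_i$$

is Hurwitz. Let $\Pi\succ0$ solve $\operatorname{He}(\Pi\bar N)=-2I$.

Define $\omega=(kQ)^{-1}(\mathbf 1^\top\otimes I)\mathbf Pe$ and $\tilde e=e-\mathbf 1\otimes\omega$. Then $(\mathbf 1^\top\otimes I)\mathbf P\tilde e=0$, and (6) gives

$$\dot\omega=\bar N\omega+(kQ)^{-1}(\mathbf 1^\top\otimes I)(\mathbf P\mathbf N\tilde e-\chi d),\qquad \frac{d}{dt}\tilde e^\top\mathbf P\tilde e=2\tilde e^\top\mathbf P\dot e .$$

The same orthogonality shows that $\tilde e$ has the least $\mathbf P$-norm among the vectors $\tilde e-\mathbf 1\otimes y$. Therefore

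$$\tilde e^\top(\mathcal L\otimes I)\tilde e\ge\lambda_2(\mathcal L)\min_y|\tilde e-\mathbf 1\otimes y|^2\ge\frac{4\lambda_{\min}(\mathbf P)}{k^2N^2\lambda_{\max}(\mathbf P)}|\tilde e|^2 .$$

Put $b=\sqrt k\,|\omega|$ and $V=k\omega^\top\Pi\omega+\tilde e^\top\mathbf P\tilde e$. Since $|\mathbf 1^\top\otimes I|=\sqrt{kN}$, there are $c_1,c_2>0$, independent of $k$ and $\chi_0$, with

$$\dot V\le-2b^2+c_1b|\tilde e|+(c_1-c_2\chi_0)|\tilde e|^2+c_1\chi(b+|\tilde e|)|d| .$$

For large $\chi_0$, the first three terms sum to at most $-(b^2+|\tilde e|^2)$. The quantities $V$, $b^2+|\tilde e|^2$ and $|e|^2$ are comparable uniformly in $k$. Thus $\dot V\le-2\mu V+c_3\chi\sqrt V|d|$ with $\mu,c_3>0$ independent of $k$, and the claim follows. ■

### 4.2 Lower Bounds

Lemma 2 shows that a small disturbance can hide errors that are nearly equal at neighbouring nodes. Errors of different types drift apart, however, because the matrices $S_i$ differ. The next lemma shows that it is enough to keep them aligned in the convex hull of the reachable set. Passing to convex hulls is a standard device for linear differential inclusions [17].

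**Lemma 3.** Fix an obstruction, let $\kappa=|W||W^\dagger|$, and let $\alpha,\eta\ge0$ and $h>0$. Let $\Xi$ be a nonempty set of patterns of common norm $\varrho>0$. Suppose that for each $\xi\in\Xi$:

1. there is a graph $\mathcal G_\xi$ with $|\mathcal L_\xi|\le8$ and $|(\mathcal L_\xi\otimes I)\xi|\le\eta\varrho$;
2. $e^{-(\mathbf S+\alpha I)h}\xi\in\operatorname{conv}\Xi$.

If a linear observer satisfies (4) under all switchings among the graphs $\mathcal G_\xi$, then

$$\kappa^{-1}e^{-\alpha t}\le\beta(t)+\gamma\big(\eta+8(e^{|\mathbf S|h}-1)\big),\qquad t=0,h,2h,\dots \tag{10}$$

□

**Proof.** Keep the plant at rest, and put $\Delta=|W|\varrho\,(\eta+8(e^{|\mathbf S|h}-1))$. Let $\mathcal R(t)$ be the set of states $z(t)$ reachable from guesses in $\mathbf W\Xi$, under these switchings and disturbances with $|d|\le\Delta$. We claim that

$$e^{-\alpha t}\,\mathbf T\mathbf W\Xi\subseteq\operatorname{conv}\mathcal R(t),\qquad t=0,h,2h,\dots \tag{11}$$

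This holds at $t=0$. Assume it at $t$, and fix $\xi\in\Xi$. On $[t,t+h]$, use the graph $\mathcal G_\xi$ and the disturbance $d(\tau)=(\mathcal L_\xi\otimes W)\xi(\tau)$, where

$$\xi(\tau)=e^{-\alpha(t+h)}e^{-\mathbf S(t+h-\tau)}\xi .$$

Condition 1 gives $|d(\tau)|\le\Delta$. For this fixed graph and disturbance, the solution map $z(t)\mapsto z(t+h)$ is affine and sends $\mathcal R(t)$ into $\mathcal R(t+h)$. It therefore sends $\operatorname{conv}\mathcal R(t)$ into $\operatorname{conv}\mathcal R(t+h)$.

By condition 2 and the induction hypothesis, the point

$$\mathbf T\mathbf W\xi(t)=e^{-\alpha t}\,\mathbf T\mathbf We^{-(\mathbf S+\alpha I)h}\xi$$

lies in $\operatorname{conv}\mathcal R(t)$. By Lemma 2, its image is $e^{-\alpha(t+h)}\mathbf T\mathbf W\xi$. This proves (11).

On $\mathcal R(t)$, (4) gives $|\hat x|\le\beta(t)|W|\varrho+\gamma\Delta$. Since $\hat x$ is linear in $z$, the same bound holds on the convex hull. The points in (11) have $|\hat x|\ge e^{-\alpha t}\varrho/|W^\dagger|$, and (10) follows. ■

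It remains to build the patterns. They must vary slowly along a path, and their entries must be distributed almost isotropically. The construction is given in the Appendix.

**Lemma 4.** Let $r\ge1$ and $0<\delta<1/(2r+4)$. There is an integer $q=q(r,\delta)$ such that, for every $k\ge3q$, some sequence $f=(f_1,\dots,f_k)$ in $\mathbb R^r$ has the following properties.

- **(P1)** $|f|\ge\sqrt k/6$.
- **(P2)** Every block of $(\mathcal L_{\rm path}\otimes I)f$ has norm at most $16\pi^2q^2/k^2$.
- **(P3)** For every orthogonal $O$, there is a permutation $\sigma$ with $|Of_m-f_{\sigma(m)}|\le2\delta$ for all $m$.
- **(P4)** If $|G|\le1-(2r+4)\delta$, then $(Gf_1,\dots,Gf_k)$ is a convex combination of rearrangements of $f$. □

**Theorem 3 (Lower bounds).** The following statements hold for linear observers, which may be designed separately for each $k$.

- **(a)** If $\alpha^*\le0$, then $\gamma^*(k)\to\infty$.
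- **(b)** If $\alpha^*<0$, there are $c>0$ and $k_0$ with $\gamma^*(k)\ge ck^2$ for $k\ge k_0$. For these $k$, no pair $(\beta,\gamma)$ is attainable if connectivity of the whole graph is dropped from Definition 1.
- **(c)** If $0<\alpha^*<\infty$, there is $c>0$ such that every pair $(\beta,\gamma)$ attained for infinitely many $k$ satisfies $\beta(t)\ge ce^{-\alpha^*t}$ for all $t>0$. □

**Proof.** In each case we choose an obstruction and take $f$ from Lemma 4. Given permutations $\sigma_1,\dots,\sigma_N$, place node $(i,m)$ in row $i$ and column $\sigma_i(m)$ of the grid. The columns are teams, so this graph is admissible.

The pattern $\xi^\sigma_{(i,m)}=f_{\sigma_i(m)}$ is constant on columns. By (P1) and (P2), its norm is $\varrho=\sqrt N|f|\ge\sqrt{kN}/6$, and

$$|(\mathcal L\otimes I)\xi^\sigma|\le\frac{96\pi^2q^2}{k^2}\,\varrho . \tag{12}$$

*Parts (a) and (c).* Put $\alpha=0$ in (a) and $\alpha=\alpha^*$ in (c). Lemma 1 gives an obstruction at level $\alpha$. Let $\Xi$ consist of the patterns

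$$\xi_{(i,m)}=O_if_m,\qquad O_1,\dots,O_N\ \text{orthogonal}. \tag{13}$$

All have norm $\varrho$. By (P3), each lies within $2\delta\sqrt{kN}\le12\delta\varrho$ of some $\xi^\sigma$. By (12) and $|\mathcal L|\le8$, condition 1 of Lemma 3 holds with

$$\eta=96\big(\delta+\pi^2q^2/k^2\big).$$

Since $\operatorname{He}(S_i)+2\alpha I\succeq0$, the matrix $e^{-(S_i+\alpha I)h}O_i$ has norm at most one. It is thus a convex combination of orthogonal matrices. Taking products of the weights over the types gives condition 2 for every $h>0$.

For (a), let $t\to\infty$ and then $h\to0$ in (10). This gives $\gamma^*(k)\ge1/(\kappa\eta)$, so $\liminf_k\gamma^*(k)\ge1/(96\kappa\delta)$. The number $\delta$ can be arbitrarily small.

For (c), fix $t>0$ and let $h\to0$ through values with $t/h$ an integer. Then $\kappa^{-1}e^{-\alpha^*t}\le\beta(t)+\gamma\eta$. Let $k\to\infty$ and then $\delta\to0$.

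*Part (b).* An obstruction at level $\alpha^*<0$ has $\operatorname{He}(S_i)\succ0$. Choose $\nu>0$ so large that $|I-S_i/\nu|<1$ for all $i$. Then fix $\delta$ with

$$\max_i|I-S_i/\nu|<1-(2r+4)\delta .$$

This fixes $q$ independently of $k$. Let $\Xi$ be the set of all $\xi^\sigma$, and take $\alpha=0$ in Lemma 3. By (12), condition 1 holds with $\eta=96\pi^2q^2/k^2$.

For condition 2, write

$$e^{-S_ih}=(1-\nu h)I+\nu h\,G_{i,h},\qquad G_{i,h}=I+\frac{e^{-S_ih}-I}{\nu h}.$$

As $h\to0$, $G_{i,h}$ tends to $I-S_i/\nu$. For small $h$, we therefore have $\nu h\le1$, and (P4) applies to $G_{i,h}$. Thus $e^{-S_ih}$ maps each rearrangement of $f$ into the convex hull of the rearrangements. Taking products over the types gives condition 2.

Letting $t\to\infty$ and then $h\to0$ in (10) yields

$$\gamma^*(k)\ge\frac{k^2}{96\pi^2\kappa q^2},\qquad k\ge3q .$$

If the graph need not be connected, delete the edges between columns. Then $\eta=0$, and the same limits give the contradiction $\kappa^{-1}\le0$. ■

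Theorems 1–3 combine into the main conclusion.

**Corollary 1.** The sequence $\gamma^*(k)$ is bounded if and only if the LMI of [1] is feasible. In that case, $\alpha^*$ is the supremum of the rates $\alpha$ for which linear observers attain one pair $(ce^{-\alpha t},\gamma)$ for all $k$. If $\alpha^*<0$ and there is no common mode, then $\gamma^*(k)=\Theta(k^2)$. □

**Remark 2.** Suppose that the transition matrix of (6) is bounded by $ce^{-\mu t}$, uniformly in $k$ and the switching. Then (4) holds with $\gamma=c\chi|\mathbf P^{-1}|/\mu$. When $\alpha^*<0$, Theorem 3(b) therefore forces the coupling gain $\chi|\mathbf P^{-1}|$ to grow at least as $k^2$. ◁

**Remark 3.** The switchings in Lemma 3 occur only at multiples of $h$. If $\alpha^*<0$ and a small dwell time $h$ is imposed, (10) still gives $\gamma\ge c\min\{k^2,1/h\}$ for $k\ge k_0$. ◁

### 4.3 Extension to Nonlinear Corrections

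Keep the local systems (2), replace (3) by a nonlinear rule, and require (4) for every solution.

**Theorem 4 (Nonlinear corrections).**

- **(a)** Theorem 3 holds for rules $v=\varphi(\mathcal G(t),\rho,\zeta)$ that are continuously differentiable in $(\rho,\zeta)$ and vanish at $(\rho,\zeta)=0$.
- **(b)** Suppose that some obstruction has $\operatorname{He}(S_i)=2aI$ for all $i$, with the same $a\ge0$. Then the conclusion of Theorem 3(a) holds for all causal rules that return $v=0$ as long as $\rho$ and $\zeta$ have been zero. These rules may be discontinuous or adaptive, and may use past graphs. □

**Proof.** (a) With the plant at rest, multiply the guesses and the disturbance by $\epsilon$. On bounded intervals, $z/\epsilon$ converges as $\epsilon\to0$ to the solution of the linearized observer. Inequality (4) is homogeneous, so it passes to this limit. The proof of Theorem 3 uses (4) only with the plant at rest.

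(b) Take $\xi$ from the family (13), fix a multiple $t$ of $h$, and put $\xi(\tau)=e^{-\mathbf S(t-\tau)}\xi$ on $[0,t]$. Each $S_i-aI$ is skew-symmetric, so $\xi(\tau)$ is $e^{-a(t-\tau)}$ times a member of (13).

On each interval of length $h$, use the graph of the member at its right endpoint, and take $d=(\mathcal L\otimes W)\xi(\tau)$. As in Lemma 3, $|d|\le\Delta$. The trajectory of Lemma 2 has $\rho=0$ and $\zeta=0$ throughout, so it is also a solution under the nonlinear rule. Applying (4) to it gives (10) with $\alpha=0$. The proof ends as in Theorem 3(a). ■

## 5. Examples

For $Z_1,Z_2\in\mathbb R^{r\times r}$, consider two types and the plant

$$\dot x=\begin{bmatrix}-I&0\\ I&-I\end{bmatrix}x+\begin{bmatrix}-I-Z_2\\ I\end{bmatrix}u_1+\begin{bmatrix}-I-Z_1\\ I\end{bmatrix}u_2,\qquad C_1=C_2=[\,0\ \ I\,].$$

Type $i$ knows $u_i$. The plant is stable and observable from every node, so no communication would be needed if both inputs were known. Assumption 1 holds, and

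$$A_i=\begin{bmatrix}Z_i&-I-Z_i\\0&0\end{bmatrix}.$$

**Scenario 1 (Quadratic growth).** Let $r=1$, $Z_1=1$ and $Z_2=2$. There is no common mode. Lemma 1 gives $\alpha^*=-1$, with $W=(1,0)^\top$ and $S_i=Z_i$. Hence $\gamma^*(k)=\Theta(k^2)$.

The lower bound can be made explicit. Let $f_m=\cos(\pi(m-\tfrac12)/k)$, an eigenvector of the path Laplacian with eigenvalue $4\sin^2(\pi/2k)$. Its entries sum to zero, so its rearrangements average to zero. Their convex hull therefore contains $e^{-Z_ih}f$. Lemma 3, applied to the patterns $\xi^\sigma$ with $\kappa=1$, gives

$$\gamma^*(k)\ge\frac1{4\sin^2(\pi/2k)}\ge\frac{k^2}{\pi^2},\qquad k\ge2 .$$

The middle expression is the reciprocal of the algebraic connectivity of the grid.

**Scenario 2 (Four nodes that change partners).** Use the same plant with $k=2$, and let the graph consist of two separate teams. For either fixed pairing, Theorem 2 applied to each team gives a convergent observer.

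Now let $s(t)\in\{\pm1\}$ start uniformly and change sign at Poisson rate $1/2$. Put $\xi(s)=(1,-1,s,-s)$, listing the type-1 nodes first, and pair the nodes with equal entries. Take the plant at rest, $d=0$ and $x^0=\mathbf W\xi(s(0))$.

Any linear observer becomes a Markov jump system $\dot z=\Phi_{s(t)}(t)z$. Its first moments $\bar z_s=\mathbb E[z\,1_{\{s(t)=s\}}]$ satisfy [18]

$$\dot{\bar z}_s=\Phi_s(t)\bar z_s+\tfrac12(\bar z_{-s}-\bar z_s).$$

Lemma 2 gives $\Phi_s\mathbf T\mathbf W\xi(s)=\mathbf T\mathbf W\mathbf S\xi(s)$. Also,

$$\mathbf S\xi(s)+\tfrac12\big(\xi(-s)-\xi(s)\big)=\xi(s).$$

Hence $\bar z_s=\tfrac12e^t\,\mathbf T\mathbf W\xi(s)$, and $\mathbb E|e(t)|\ge2e^t$. Every linear observer diverges in mean, although partners change only once every two time units on average.

**Scenario 3 (A feasible LMI without extensive joint detectability).** Let $r=2$ and

$$Z_1=Z_2^\top=\begin{bmatrix}1&4\\0&1\end{bmatrix}.$$

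Both undetectable subspaces equal $\operatorname{Ker}C_1\ne0$. Take $Y_i=0$ and $K_i=\operatorname{col}(-I-Z_i,I)$, so that $N_i=\operatorname{diag}(Z_i,-I)$. With

$$P_1=\operatorname{diag}\left(\begin{bmatrix}1&-2\\-2&5\end{bmatrix},I\right),\qquad P_2=\operatorname{diag}\left(\begin{bmatrix}5&-2\\-2&1\end{bmatrix},I\right),$$

we obtain $\Lambda_1=\operatorname{diag}(2,-6,-2,-2)$ and $\Lambda_2=\operatorname{diag}(-6,2,-2,-2)$. Their sum is $-4I$.

For $\chi=2$, the form $e_1^\top\Lambda_1e_1+e_2^\top\Lambda_2e_2-2\chi|e_1-e_2|^2$ is negative definite. Thus (5) is a DUIO for two nodes, and for every $k$ with the same gains. Condition (ii) of [1, Theorem 3] is therefore not necessary.

**Scenario 4 (A limit for arbitrary corrections).** Let

$$Z_1=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad Z_2=\begin{bmatrix}1&-2\\2&1\end{bmatrix}.$$

The spectra are disjoint, so Theorem 2 gives an observer for every $k$. However, $\operatorname{He}(Z_i)=2I$. By Theorem 4(b), none of the causal corrections considered there keeps the sensitivity bounded.

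## 6. Conclusions and Future Work

For linear estimate-exchanging observers on switching networks of complete teams, under the local rank condition, the LMI of [1] is the exact threshold for size-independent sensitivity. When it is feasible, the observer of [1] approaches the best uniform decay rate. When it is infeasible with a margin and there is no common mode, quadratic sensitivity is unavoidable, and the same observer attains that order. Higher order, time-varying gains and extra residual messages improve neither conclusion.

Three questions remain open. At $\alpha^*=0$ without a common mode, we have shown that $\gamma^*(k)$ diverges and is $O(k^2)$, but have not found its order. For nonsmooth rules and rules that remember past graphs, Theorem 4(b) covers only some plants with an infeasible LMI. Finally, the sharp dependence on a dwell time is not known.

## Appendix: Proof of Lemma 4

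*A nearly isotropic point set.* Let $\operatorname{vol}$ be the uniform probability measure on the unit ball of $\mathbb R^r$. Partition the ball into cells $\Omega_1,\dots,\Omega_q$ of equal volume and diameter at most $\delta$. For $r=1$, use equal intervals. For $r\ge2$, cut each of the independent spherical coordinates at sufficiently many equally spaced quantiles.

Let $p_a$ be the centroid of $\Omega_a$. Then $|p_a|\le1$, $\sum_ap_a=0$, and $|x-p_a|\le\delta$ on $\Omega_a$. The ball has covariance $I/(r+2)$, so

$$\Sigma:=\frac1q\sum_ap_ap_a^\top\succeq\Big(\frac1{r+2}-\delta^2\Big)I\succeq\frac{I}{2r+4}.$$

*Rotations.* For orthogonal $O$, the matrix

$$\Gamma_{ab}=q\operatorname{vol}(\Omega_a\cap O^{-1}\Omega_b)$$

is doubly stochastic. By Birkhoff's theorem, some permutation $\sigma$ has $\Gamma_{a\sigma(a)}>0$ for all $a$. Choosing $x\in\Omega_a$ with $Ox\in\Omega_{\sigma(a)}$ gives

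$$|Op_a-p_{\sigma(a)}|\le2\delta. \tag{14}$$

*Contractions.* Put $\epsilon_a=Op_a-\sum_b\Gamma_{ab}p_b$. This is the average over $x\in\Omega_a$ of the difference between $Ox$ and the centroid of its cell, so $|\epsilon_a|\le\delta$. Moreover, $\sum_a\epsilon_a=0$. With $\theta=1-(2r+4)\delta$, define

$$\Gamma'_{ab}=\theta\,\Gamma_{ab}+\frac1q\big(1-\theta+\theta\,\epsilon_a^\top\Sigma^{-1}p_b\big).$$

These entries are nonnegative, because $|\epsilon_a^\top\Sigma^{-1}p_b|\le1-\theta$. The row and column sums equal one, because $\sum_bp_b=0$ and $\sum_a\epsilon_a=0$. Finally,

$$\sum_b\Gamma'_{ab}p_b=\theta(Op_a-\epsilon_a)+\theta\epsilon_a=\theta Op_a .$$

By Birkhoff's theorem, $(\theta Op_a)_a$ is a convex combination of rearrangements of $(p_a)_a$. The same holds for $(Gp_a)_a$ whenever $|G|\le\theta$, since $G$ is a convex combination of matrices $\theta O$.

*The sequence.* Let $\ell=\lfloor k/q\rfloor$, so that $\ell\ge3$ and $q\ell\ge k/2$. Define

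$$f_{(a-1)\ell+b}=\sin^2(\pi b/\ell)\,p_a,\qquad 1\le a\le q,\quad 1\le b\le\ell,$$

and $f_m=0$ for $m>q\ell$. Permuting the points $p_a$ permutes the $q$ segments of $f$. Hence (14) gives (P3), and the preceding paragraph gives (P4).

For $\ell\ge3$, we have $\sum_{b=1}^\ell\sin^4(\pi b/\ell)=3\ell/8$. Since $\operatorname{tr}\Sigma\ge1/6$,

$$|f|^2=\tfrac38\,q\ell\operatorname{tr}\Sigma\ge k/32,$$

which gives (P1).

Within a segment, the second differences of $f$ have norm at most $2\pi^2/\ell^2$, the maximum modulus of the second derivative of $\sin^2(\pi s/\ell)$. At the end of a segment and at all indices beyond $q\ell$, the value is zero and each neighbouring value has norm at most $\pi^2/\ell^2$. At the first node, $|f_1-f_2|\le4\pi^2/\ell^2$. Every block of $(\mathcal L_{\rm path}\otimes I)f$ therefore has norm at most $4\pi^2/\ell^2\le16\pi^2q^2/k^2$, which gives (P2). ■
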